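# Competitive Thompson Sampling for Budgeted Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a budgeted multi-armed bandit, each pull returns a random reward and consumes a random cost. The best arm is the one with the largest ratio of mean reward to mean cost. We compare the budget that an algorithm wastes on the other arms with the waste of the Bayes-optimal policy, which knows the budget and may plan without limit. The Budgeted Thompson Sampling algorithm of Xia et al. (2015) loses an unbounded factor in this comparison. We show that a universal constant is achievable without planning and without knowing the budget.

For Bernoulli costs, a balanced form of Thompson sampling is $(1+\sqrt2)$-competitive under all independent priors on rewards and costs, and under Dirichlet priors on correlated binary outcomes. When the mean costs are known it is $2$-competitive, which is optimal among stationary rules. A second rule is $60$-competitive for **every** prior that is independent across arms. The bounds hold at every budget, have no additive term, and depend neither on the number of arms nor on the smallest mean cost. For general costs in $[0,1]$ and budget $B$, they grow by a factor $1+O(\sqrt{\ln(B+1)/B})$. The main tool is an inequality showing that every adaptive search for the best arm is dominated by a random non-adaptive order.

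## 1 Introduction

The budgeted multi-armed bandit (MAB) models learning problems, such as bidding for advertisements, in which actions consume uncertain amounts of a limited resource [Tran-Thanh et al., 2012; Ding et al., 2013; Badanidiyuru et al., 2013]. Xia et al. [2015] brought Thompson sampling [Thompson, 1933] to this setting. Their Budgeted Thompson Sampling (BTS) draws a mean reward and a mean cost for every arm from the posterior, and pulls the arm with the largest sampled ratio. They proved an $O(\ln B)$ regret bound by bounding the budget spent on suboptimal arms.

Later work treated correlated rewards and costs [Cayci et al., 2020] and sharper confidence bounds [Heyden et al., 2024]. These results compare the player with an oracle that knows the arms. They do not determine how far an algorithm is from the best *learning* policy at a given budget. Constant-factor approximations to the Bayes-optimal reward are also known [Guha and Munagala, 2013; Ma, 2018], but such a guarantee permits wasting a constant fraction of the budget.

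For unit costs, a much finer comparison is available. Sellke and Valiant [2026] proved a conjecture of Guha and Munagala [2014]: with independent arms, Thompson sampling pulls suboptimal arms at most twice as often, in expectation, as any other policy. This is the closest earlier result.

The direct ways of transferring it to random costs fall short. Repeating the sampled arm until it has consumed one unit of budget loses an unbounded factor (Section 5). Simulating Thompson sampling on thin slices of budget leaves an unfinished pull on every arm, which adds a term of the order of the number of arms. There is also a difficulty absent from the unit-cost problem: an unknown cost helps determine which arm is best, so the price of a pull is correlated with its being a mistake.

This leads to two questions. (i) What should posterior sampling match when pulls have unknown random costs? (ii) Can a rule that looks only at the current posterior stay within a constant factor of the optimal policy at every budget? We answer both.

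*Algorithms.* Balanced Thompson Sampling matches probabilities per unit of budget. For a unit spent in the current round, the arm that receives it has the same distribution as the best arm. The rule can be implemented exactly from posterior samples. For arbitrary dependence within an arm, we give a second rule that divides its expected waste between a leader and its challengers.

*Theoretical analysis.* The two rules are $(1+\sqrt2)$-competitive and $60$-competitive, respectively. We start from the simulation argument of Sellke and Valiant and add two ingredients. The first is an ordering lemma, which bounds the competitive ratio of any sampling rule through a minimum feedback arc set. The second is a potential function that writes off rare configurations of the arms and charges them to errors of the competing policy.

To our knowledge, these are the first constant competitive ratios for wasted budget under unknown random costs.

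## 2 Problem Formulation

There are $K\ge2$ arms. Arm $i$ has an unknown distribution $\theta_i$ on $[0,1]^2$, and the $\theta_i$ are drawn independently from known priors. Given $\theta_i$, pulls of arm $i$ return independent reward–cost pairs with distribution $\theta_i$. The reward and the cost of a pull may be correlated. Their means are $\mu_i^r$ and $\mu_i^c>0$.

Let $\rho_i=\mu_i^r/\mu_i^c$ and $I^*=\arg\max_i\rho_i$. We assume that the $\rho_i$ are almost surely distinct.[^1]

[^1]: Otherwise, break ties by index and replace $\rho_i$ by $\sum_l\mathbb P\{(\rho'_l,-l)\le(\rho_i,-i)\mid\rho_i\}$, where $\rho'$ is an independent prior draw and pairs are compared lexicographically. These scores are almost surely distinct and give the same ranking, which is all that we use.

The budget $B$ is a positive integer. In round $t$ the player pulls arm $I_t$ and pays $c_t$. Play continues while the budget $B_t$ left at the start of the round is positive. The **waste** of a policy $F$ is
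$$W(F)=\sum_{t:\,B_t>0}c_t\,\mathbf 1\{I_t\ne I^*\}.$$
An algorithm is **$C$-competitive** if, for every $B$, its expected waste is at most $C\,\mathbb E W(F)$ for every policy $F$. Expectations include the prior. The competitor $F$ may depend on $B$ and on the prior.

Waste is the budgeted version of the mistake count of Guha and Munagala. The regret studied by Xia et al. weights each wasted unit by the gap $\rho_{I^*}-\rho_{I_t}$; see Remark 7.

The arms remain independent under every posterior. Unless stated otherwise, $\mathbb P$ and $\mathbb E$ refer to the current posterior, and $\mathbb E[X;A]$ means $\mathbb E[X\mathbf 1_A]$. Define
$$p_j=\mathbb P\{I^*=j\},\qquad \bar c_k=\mathbb E\mu_k^c,\qquad L_{kj}=\mathbb E[\mu_k^c;I^*=j],\qquad L_k=\sum_{j\ne k}L_{kj}.$$
Thus $L_k$ is the expected waste of one pull of arm $k$. Let $M_k=\max_{j\ne k}\rho_j$, and let $J_k$ be the arm attaining it. Put
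$$h_k(y)=\mathbb P\{M_k>y\},\qquad \nu_k(dy)=\mathbb E[\mu_k^c;\rho_k\in dy],\qquad G_k(x)=\mathbb E[\mu_k^c;\rho_k<x].$$
By independence,
$$L_{kj}=\mathbb E[G_k(M_k);J_k=j]\quad(j\ne k),\qquad L_k=\int h_k\,d\nu_k. \tag{1}$$

The smaller of our constants requires that learning that a ratio is low never lowers the expected cost.

**Condition (C).** After almost every history, $G_k(x)\ge\bar c_k\,\mathbb P\{\rho_k<x\}$ for all $k$ and $x$.

**Lemma 1.** *Condition (C) holds in each of the following cases.*

1. *The reward and cost of each arm are independent given $\theta_i$, and their two distributions have independent priors.*
2. *Costs are Bernoulli, and under the prior $\mu_i^c$ is independent of the pair of conditional reward distributions given cost $0$ and cost $1$.*

Case 1 is the model of Xia et al., with arbitrary priors in place of beta priors. Case 2 allows correlated rewards and costs, and includes every Dirichlet prior on the four outcomes in $\{0,1\}^2$. The proof is in Appendix A.1.

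## 3 Budget-Aware Sampling

Both algorithms are **stationary**: the distribution $q$ of the pulled arm depends only on the current posterior.

The first algorithm chooses $q$ so that
$$\sum_{k}q_kL_{kj}=q_j\bar c_j\qquad\text{for every }j. \tag{2}$$
The left side is $\mathbb E[c_t;I^*=j]$ and the right side is $\mathbb E[c_t;I_t=j]$. With unit costs, (2) defines ordinary Thompson sampling.

> **Algorithm 1: Balanced Thompson Sampling (BalTS), one round**
>
> 1. For $n=1,2,\dots$, draw independently a posterior sample of all the means $(\mu_i^{r,n},\mu_i^{c,n})_{i\le K}$ and a uniform $U_n\in[0,1]$. Let $j_n$ be the arm with the largest sampled ratio. Stop at the first $N$ with $U_N\le\min_i\mu_i^{c,N}$.
> 2. Set $k\leftarrow j_N$.
> 3. For $n=N-1,\dots,1$: if $U_n\le\mu_k^{c,n}$, set $k\leftarrow j_n$.
> 4. Pull arm $k$ and update its posterior.

The expected number of samples is $1/\mathbb E\min_i\mu_i^c$. The procedure is an instance of coupling from the past [Propp and Wilson, 1996].

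**Lemma 2.** *The distribution of the arm pulled by BalTS satisfies (2).*

*Proof.* Let $f_n(k)=j_n$ if $U_n\le\mu_k^{c,n}$, and $f_n(k)=k$ otherwise. These maps are i.i.d., and almost surely infinitely many of them are constant. The output is the value $I$ of $f_1\circ f_2\circ\cdots$. Hence $I=f_1(I')$, where $I'$ is independent of $f_1$ and distributed as $I$.

For $j\ne k$ we have $\mathbb P\{f_1(k)=j\}=L_{kj}$. Stationarity therefore gives $\sum_{k\ne j}q_kL_{kj}=q_jL_j$. Adding $q_jL_{jj}$ to both sides gives (2). ∎

The second algorithm does not need Condition (C). It uses the posterior biased by the waste of arm $k$:
$$dQ_k=\frac{\mu_k^c\,\mathbf 1\{I^*\ne k\}}{L_k}\,d\mathbb P .$$
Its leader–challenger form resembles top-two sampling [Russo, 2016], although both roles are assigned differently.

> **Algorithm 2: Leader–Challenger Sampling (LCS), one round**
>
> 1. If $L_k=0$ for some arm $k$, pull that arm and end the round.
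> 2. For each $k$, let $m_k$ be a median of $h_k(\rho_k)$ under $Q_k$. The leader is an arm $a$ minimizing $m_k$. Set $m=m_a$.
> 3. For $j\ne a$, set $\pi_j=Q_a\{I^*=j\mid h_a(\rho_a)\le m\}$.
> 4. Pull $a$ with probability $2/(ZL_a)$ and each $j\neq a$ with probability $\pi_j/(ZL_j)$, where $Z$ normalizes. Update the posterior.

Neither algorithm uses the budget or evaluates future observations.

## 4 Competitive Analysis

**Theorem 3.** *Suppose that the arms are independent under the prior and that costs take values in $\{0,1\}$.*

*(a) LCS is $60$-competitive, whatever the dependence within each arm.*

*(b) Under Condition (C), BalTS is $(1+\sqrt2)$-competitive.*

*(c) If the mean costs are known, BalTS is $2$-competitive.*

*For general costs in $[0,1]$, the same statements hold with each constant multiplied by*
$$\Big(1+\frac1B\Big)\Big(1+\frac{d+\sqrt{B+1}}{B}\Big),\qquad d=\big\lceil2\sqrt{B\ln(B+1)}\big\rceil .$$

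### 4.1 Analysis for Bernoulli Costs

We carry a copy of the competitor along the run of the algorithm. We then show that each pull reduces a potential, based on the copy's remaining waste, by a constant fraction of that pull's expected waste. We may fix the competitor's random seed, and we regard each arm as an infinite stream of outcomes drawn in advance.

***Step 1: Simulate the competitor.***

This step adapts the simulation of Sellke and Valiant [2026]. At a round with remaining budget $b\ge1$, we hold a deterministic *reference policy* $F$ for the remaining game. Initially it is the competitor. Let $W(F)$ be its waste if it took over now, and let $S$ be the set of arms it would pull.

Suppose that the algorithm pulls $k$ and pays $c\in\{0,1\}$. The next reference policy $F^k$ has budget $b-c$ and simulates $F$. The first time $F$ asks for arm $k$, it receives the stored outcome and no pull is made. There are three cases.

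- If $c=0$, the two policies have the same waste.
- If $c=1$ and $k\in S$, then $F^k$ saves one unit on arm $k$.
- If $c=1$ and $k\notin S$, then $F^k$ saves the last unit paid by $F$. That unit is wasted whenever $I^*\notin S$.

With $\mathcal N_k=\{I^*\in S,\ k\notin S\}$, it follows that
$$W(F)-W(F^k)\ \ge\ s_k:=c\,\big(\mathbf 1\{I^*\ne k\}-\mathbf 1_{\mathcal N_k}\big)\in[0,c]. \tag{3}$$

The other arms determine whether $k\in S$. When $k\notin S$, they also determine $S$. Therefore
$$\mathbb E s_k=L_k-\int\mathbb P\{M_k>y,\ J_k\in S,\ k\notin S\}\,\nu_k(dy). \tag{4}$$

***Step 2: Replace the adaptive set $S$ by a non-adaptive order.***

A *search* inspects arms one at a time. Inspecting arm $i$ reveals data $Z_i$. The data seen so far determine which arm is inspected next, or whether to stop. The set $S$ is produced by a search, with $Z_i$ the whole stream of arm $i$.

**Lemma 4 (ordering lemma).** *Let the pairs $(\rho_i,Z_i)$ be independent, with the $\rho_i$ almost surely distinct. Let $S$ be the set of arms inspected by a search. There is a random linear order $\prec$ of the arms, independent of all the pairs, such that for every $k$ and every bounded nondecreasing $G\ge0$,*
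$$\mathbb E[G(M_k);\ J_k\in S,\ k\notin S]\ \le\ \mathbb E[G(M_k);\ J_k\prec k].$$

The proof is in Appendix A.2. It is essential that one order works for all $k$ and all $G$, because unknown costs give each arm its own weight function $G_k$.

The integral in (4) equals $\mathbb E[G_k(M_k);J_k\in S,k\notin S]$. So (1) and Lemma 4 give
$$\mathbb E s_k\ \ge\ \sum_{j\ne k}L_{kj}\,\mathbb P\{k\prec j\}. \tag{5}$$

**Proposition 5.** *Suppose that after every history the pulling distribution $q$ of an algorithm satisfies*
$$\sum_{k\ne j}q_kL_{kj}\ \le\ C\sum_{k\prec j}q_kL_{kj}\qquad\text{for every linear order }\prec. \tag{6}$$
*Then the algorithm is $C$-competitive for Bernoulli costs.*

*Proof.* Let $\Phi_t$ be the conditional expected waste of the reference policy at round $t$, and zero after the game ends. The left side of (6) is the conditional expected waste of the round. By (3), (5) and (6), it is at most $C$ times the conditional expectation of $\Phi_t-\Phi_{t+1}$. Sum over $t$, using $\Phi_t\ge0$ and the fact that $\Phi_1$ is the competitor's expected waste. ∎

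The minimum of $\sum_{k\prec j}q_kL_{kj}$ over orders is the weight of a minimum feedback arc set in the digraph with arc weights $q_kL_{kj}$.

***Step 3: Prove (b) and (c).***

If the mean costs are known, then $L_{kj}=\bar c_kp_j$, and (2) makes $q_k\bar c_k$ proportional to $p_k$. The weights $q_kL_{kj}$ are then symmetric, so (6) holds with $C=2$. This proves (c).

For (b), let $P_{kj}=L_{kj}/\bar c_k$ and $w_k=q_k\bar c_k$. The matrix $P$ is stochastic, and (2) says that $wP=w$. By (1) and Condition (C), $P_{kj}\ge p_j$ for $j\ne k$. Inequality (6) now follows from the next lemma, which is proved in Appendix A.3.

**Lemma 6.** *Let $p$ be a probability vector and $P$ a stochastic matrix with $P_{kj}\ge p_j$ for all $j\ne k$. If $w\ge0$ and $wP=w$, then for every linear order,*
$$\sum_{k\ne j}w_kP_{kj}\le(1+\sqrt2)\sum_{k\prec j}w_kP_{kj}.$$

***Step 4: Build a potential for arbitrary priors.***

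Without Condition (C), an arm may be expensive only when its ratio is exceptionally high. Its waste then comes from rare configurations in which two arms are both high. We write off such configurations by reserving the entire remaining budget for them.

Call $D\subseteq\mathbb R$ a *lower set* if $x\in D$ and $y<x$ imply $y\in D$. Along with $F$, we keep a lower set $D_j$ for each arm, initially $\mathbb R$. Define
$$\mathcal E=\{M_{I^*}\notin D_{I^*}\},\qquad
\Psi=\begin{cases}W(F)+b&\text{on }\mathcal E,\\ 5W(F)&\text{off }\mathcal E.\end{cases}$$
Here $M_{I^*}$ is the second largest ratio. The potential is $\mathbb E\Psi$. It is nonnegative and starts at five times the competitor's expected waste.

At the start of each round we shrink the sets $D_j$, in the manner of Riesz's rising sun lemma. For a lower set $D$, let
$$\varphi_j(D)=\mathbb P\{M_j\in D\}-4\,\mathbb P\{M_j\in D,\ j\notin S\}.$$
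Lower sets are nested, so every sequence of them has a monotone subsequence. Also, $\varphi_j$ is continuous along monotone sequences. Hence $\varphi_j$ has a largest maximizer $D_j^*$. Replace $D_j$ by $D_j\cap D_j^*$.

*This replacement does not increase the potential.* Since $W(F)=b$ when $I^*\notin S$, the change on $\{I^*=j\}$ is at most
$$b\,\mathbb E\big[1-4\cdot\mathbf 1\{j\notin S\};\ M_j<\rho_j,\ M_j\in D_j\setminus D_j^*\big].$$
Condition on $\rho_j=x$, which is independent of $(M_j,\mathbf 1\{j\in S\})$, and put $D=D_j\cap(-\infty,x)$. If $D\subseteq D_j^*$, the conditional expectation is zero. Otherwise it equals $\varphi_j(D)-\varphi_j(D_j^*)\le0$.

After the replacement, we have for all $j$ and $y$
$$\mathcal E\supseteq\{M_{I^*}\notin D^*_{I^*}\},\qquad
\mathbb P\{M_j>y,\ M_j\in D_j^*,\ j\notin S\}\le\tfrac14h_j(y). \tag{7}$$
The inequality follows by comparing $\varphi_j(D_j^*)$ with $\varphi_j(D_j^*\cap(-\infty,y])$.

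Now suppose that arm $k$ is pulled. Define $\Psi^k$ using $F^k$, the budget $b-c$, and the same event $\mathcal E$. By (3), $\Psi-\Psi^k$ is at least $s_k+c$ on $\mathcal E$ and at least $5s_k$ off $\mathcal E$. Thus the expected decrease $\Gamma_k=\mathbb E[\Psi-\Psi^k]$ satisfies
$$\Gamma_k\ge\mathbb Es_k+\mathbb E[c;\ I^*\ne k,\ \mathcal E],\qquad \Gamma_k\ge2\,\mathbb Es_k\ge 0. \tag{8}$$

***Step 5: Prove (a).***

We show that LCS satisfies
$$\sum_kq_kL_k\le12\sum_kq_k\Gamma_k. \tag{9}$$
Summing (9) over rounds, as in Proposition 5, gives the factor $12\cdot5=60$. The inequality is immediate when LCS pulls an arm with $L_k=0$, so assume that all $L_k>0$.

*The challengers.* For $j\ne a$, let
$$f_j=\sup_{y':\,h_j(y')\ge m}\frac{\mathbb P\{M_j>y',\ J_j\in S,\ j\notin S\}}{h_j(y')}\in[0,1].$$
Under $Q_k$, the ratio $\rho_k$ has distribution $h_k\,d\nu_k/L_k$. In particular, $m>0$. Since $m_j\ge m$, we have $Q_j\{h_j(\rho_j)\ge m\}\ge\frac12$. By (4) and (8),
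$$\Gamma_j/L_j\ge1-f_j. \tag{10}$$

*The leader.* Let $M_{aj}$ be the largest ratio outside $\{a,j\}$, or $-\infty$ if $K=2$. For $y$ with $h_a(y)>0$ and $j\ne a$, define
$$\pi_j(y)=\mathbb P\{J_a=j\mid M_a>y\},$$
$$u_j(y)=\mathbb P\{J_a=j,\ \max(y,M_{aj})\notin D_j^*\mid M_a>y\},$$
$$g(y)=\sum_{j\ne a}\big(\pi_j(y)\,\mathbb P\{a\prec j\}+u_j(y)\big).$$
When $\rho_a=y$ and $I^*=j$, we have $M_j=\max(y,M_{aj})$. Hence (5), (7) and (8) give $\Gamma_a\ge\int g\,h_a\,d\nu_a$.

Let $\bar g$ be the mean of $g(\rho_a)$ under $Q_a$ conditioned on $h_a(\rho_a)\le m$. This event has $Q_a$-probability at least $\frac12$, and $g\ge0$. Therefore
$$2\Gamma_a/L_a\ge\bar g. \tag{11}$$

*Relating the two.* Fix $y$ with $0<h_a(y)\le m$. We claim that, for every $j\ne a$,
$$\pi_j(y)f_j\le\pi_j(y)\Big(\frac14+\mathbb P\{a\prec j\}+\sum_{l\ne a,j}\pi_l(y)\,\mathbb P\{l\prec j\}\Big)+u_j(y). \tag{12}$$
If $y\notin D_j^*$, then $u_j(y)=\pi_j(y)$ and the claim is clear.

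Suppose that $y\in D_j^*$, and take $y'$ with $h_j(y')\ge m$. Apply (7) to the part where $M_j\in D_j^*$. Apply Lemma 4, with $G$ the indicator of $(y',\infty)\setminus D_j^*$, to the rest. This gives
$$\mathbb P\{M_j>y',J_j\in S,j\notin S\}\le\tfrac14h_j(y')+\mathbb P\{M_j>y',\ M_j\notin D_j^*,\ J_j\prec j\}.$$
In the last probability, the case $J_j=a$ contributes at most $h_j(y')\,\mathbb P\{a\prec j\}$.

If instead $J_j=l\ne a$, then $\rho_l=M_{aj}\notin D_j^*$. Since $y$ belongs to the lower set $D_j^*$, we have $\rho_l>y$, and so $M_a>y$. There are two possibilities.

- If $\rho_j<\rho_l$, then $J_a=l$.
- If $\rho_j>\rho_l$, then the event defining $u_j(y)$ occurs.

The events $\{J_j=l\}$ are disjoint and $\prec$ is independent of the arms. The total contribution of the arms $l\ne a$ is therefore at most
$$h_a(y)\Big(\sum_{l\ne a,j}\pi_l(y)\,\mathbb P\{l\prec j\}+u_j(y)\Big).$$
Divide by $h_j(y')\ge m\ge h_a(y)$, take the supremum over $y'$, and multiply by $\pi_j(y)\le1$. This proves (12).

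Sum (12) over $j$. Since $\sum_{j\ne l}\pi_j(y)\pi_l(y)\,\mathbb P\{l\prec j\}\le\frac12$, we obtain
$$\sum_{j\ne a}\pi_j(y)f_j\le\frac34+g(y).$$
Average over $y$ with the distribution used for $\bar g$. The average of $\pi_j(y)$ is the weight $\pi_j$ in Algorithm 2. By (10) and (11),
$$Z\sum_kq_k\Gamma_k=\frac{2\Gamma_a}{L_a}+\sum_{j\ne a}\pi_j\frac{\Gamma_j}{L_j}\ \ge\ \bar g+1-\sum_{j\ne a}\pi_jf_j\ \ge\ \frac14 .$$
Also $Z\sum_kq_kL_k=3$. This proves (9) and completes the proof for Bernoulli costs. ∎

### 4.2 Analysis for General Costs

Xia et al. use Bernoulli trials inside their algorithm. Here they are needed only in the analysis.

Attach to each pull a revealed charge $\tilde c_t\sim\mathrm{Bernoulli}(c_t)$. Consider the auxiliary game with budget $n=B+d$, in which these charges determine both the stopping time and the waste $\widetilde W$. The charges carry no further information about the arms, so our algorithms ignore them.

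Section 4.1 uses only that each outcome includes a binary charge with mean $\mu_i^c$. Thus, with $C$ the relevant constant,
$$\mathbb E\widetilde W(\mathrm{Alg})\le C\,\mathbb E\widetilde W(F')\quad\text{for every policy }F'. \tag{13}$$

*$\mathcal S1$: Bound the algorithm's real waste.* Run the algorithm forever, and condition on the parameters, the pulled arms and the real outcomes. The charges are then independent. If $B_t>0$, the sum of the charges before round $t$ has mean and variance at most $B$.

Since $d\le2B$, Bernstein's inequality bounds the probability that this sum reaches $n$ by
$$\exp\Big(-\frac{d^2}{2B+2d/3}\Big)\le\frac1{B+1}.$$
The charge $\tilde c_t$ is independent of that sum and has mean $c_t$. Hence
$$\mathbb E\widetilde W(\mathrm{Alg})\ge\frac B{B+1}\,\mathbb EW(\mathrm{Alg}). \tag{14}$$

*$\mathcal S2$: Extend the competitor.* Let $F'$ follow $F$ until the real budget is exhausted. It then draws an arm with probability proportional to the real cost spent on it, and pulls that arm thereafter.

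Condition on the parameters and the real run of $F$. The wasted charges of the first phase have mean at most $W(F)$. The drawn arm is suboptimal with probability at most $W(F)/B$, independently of the charges.

The total charge $N$ of the run of $F$ has mean at least $B$ and variance at most $B+1$. Thus $\mathbb E(n-N)^+\le d+\sqrt{B+1}$, and
$$\mathbb E\widetilde W(F')\le\Big(1+\frac{d+\sqrt{B+1}}B\Big)\mathbb EW(F). \tag{15}$$
Inequalities (13)–(15) complete the proof of Theorem 3. ∎

**Remark 7.** With unit costs, Theorem 3(c) recovers the Sellke–Valiant bound for stochastic bandits with finitely many arms. Like their result, Theorem 3 concerns waste, and we do not claim a universal ratio for gap-weighted regret. For Bernoulli costs, if the prior keeps all suboptimal gaps in $[\Delta_{\min},\Delta_{\max}]$, it does give Bayesian regret within a factor $C\Delta_{\max}/\Delta_{\min}$ of the optimum.

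## 5 Lower Bounds

Two examples show that BTS must be modified, and that the constant $1+\sqrt2$ is close to optimal.

**Proposition 8.** *Over instances with Bernoulli costs whose means lie in $[\lambda,1]$, the worst-case competitive ratio of BTS, run with the true prior, is exactly $1+1/\lambda$.*

*Proof.* BTS has $q=p$, so $\lambda p_kp_j\le q_kL_{kj}\le p_kp_j$. Opposite arcs therefore have weights within a factor $1/\lambda$ of each other, and (6) holds with $C=1+1/\lambda$.

For the lower bound, give arm 1 a Bernoulli$(\lambda)$ cost. Its reward is always $0$ or always $1$, each with prior probability $\frac12$. Give arm 2 unit cost and a Bernoulli$(\frac12)$ reward. One pull of arm 1 identifies the best arm, so the optimal expected waste is at most $\lambda/2$.

Until it pulls arm 1, BTS chooses each arm with probability $\frac12$. Its expected waste tends to $\frac12+\frac\lambda2$ as $B\to\infty$. ∎

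In this example, the first pull of BTS alone wastes at least $\frac14$ in expectation. Repeating the sampled arm therefore does not help. The ratio is also unbounded for beta priors: for fixed $B$, these two estimates, $\frac14$ and $\lambda/2$, persist in the limit when the priors are approximated by beta distributions.

**Proposition 9.** *No stationary rule is $C$-competitive on all unit-cost instances for any $C<2$.*

Guha and Munagala [2014] showed that $2$ is tight for Thompson sampling. A two-armed example of the same kind handles every stationary rule.

*Proof.* Arm 1 has known mean reward $\frac12$. The reward of arm 2 is always $1$ with prior probability $\epsilon<\frac12$, and always $0$ otherwise. Let $x$ be the rule's initial probability of pulling arm 2. Pulling arm 1 leaves the posterior unchanged.

If $x\ge\epsilon$, take $B=1$. The rule wastes $\epsilon+x(1-2\epsilon)\ge(2-2\epsilon)\epsilon$, while pulling arm 1 wastes $\epsilon$.

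If $x<\epsilon$, let $B\to\infty$. The limiting waste is at least $\epsilon(1-x)/x+1-\epsilon\ge2(1-\epsilon)$, and is infinite if $x=0$. Testing arm 2 first wastes $1-\epsilon$. Now let $\epsilon\to0$. ∎

## 6 Conclusion and Future Work

For budgeted bandits with independent arms, a rule that uses only the current posterior wastes at most a universal constant times as much as the Bayes-optimal policy, at all budgets simultaneously. In the model of Xia et al., matching probabilities per unit of budget achieves the factor $1+\sqrt2$ for Bernoulli costs, whereas matching them per round has an unbounded ratio.

Three questions remain. (1) Under Condition (C), the best constant for stationary rules lies in $[2,1+\sqrt2]$; what is its value? (2) We have not optimized the constant $60$; how close to $2$ can a stationary rule come for arbitrary priors? (3) Is there a comparable guarantee when several budgets constrain the player?

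## A Appendix: Omitted Proofs

### A.1 Proof of Lemma 1

In both cases the likelihood factorizes, so the stated independence persists under every posterior. Drop the arm index.

In Case 1, $\rho=\mu^r/\mu^c$, with $\mu^r$ independent of $\mu^c$. In Case 2, let $\alpha,\beta\ge0$ be the mean rewards given cost $1$ and cost $0$. Then $\rho=\alpha+\beta(1-\mu^c)/\mu^c$, with $(\alpha,\beta)$ independent of $\mu^c$.

In either case, $\mathbb P\{\rho<x\mid\mu^c\}$ is nondecreasing in $\mu^c$. Its covariance with $\mu^c$ is therefore nonnegative, which is Condition (C). ∎

### A.2 Proof of Lemma 4

We first assume that the $\rho_i$ have finite, pairwise disjoint supports, and prove the lemma for $G=\mathbf 1_{(y,\infty)}$.

*Step A: Construct the order.* Call the smallest value in each arm's support its *base value*. List all the other values, over all arms, as $v_1<\dots<v_n$.

For every value $v$ of every arm $i$, draw data from the distribution of $Z_i$ given $\rho_i=v$. For each $v_t$, belonging to arm $i$ say, also toss a coin with success probability
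$$\alpha_t=\mathbb P\{\rho_i=v_t\mid\rho_i\le v_t\}.$$
All these draws are independent.

In configuration $\omega^0$, each arm has its base value and the associated data. Obtain $\omega^t$ from $\omega^{t-1}$ as follows: if coin $t$ succeeds, give the arm that owns $v_t$ this value and its data. Otherwise change nothing. The final configuration $\omega^n$ has the original product distribution.

Let $S^t$ be the ordered list of arms inspected by the search on $\omega^t$. Define $\prec^t$ by concatenating
$$S^t,\ S^{t-1},\ \dots,\ S^0,\ (1,\dots,K)$$
and keeping the first occurrence of each arm. The order in the lemma is an independent copy of $\prec^n$. It does not depend on $k$ or $y$.

*Step B: Compare by induction.* Fix $k$ and $y$, and let $R^t$ be the set of arms preceding $k$ in $\prec^t$. With superscripts indicating the configuration, define
$$\sigma_t(R)=\mathbb P\{M_k^t>y,\ J_k^t\in R\}\quad\text{for deterministic sets }R,$$
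$$d_t=\mathbb P\{M_k^t>y,\ J_k^t\in S^t,\ k\notin S^t\},\qquad r_t=\mathbb E\,\sigma_t(R^t).$$
We prove that $d_t\le r_t$. The case $t=n$ is the desired inequality.

Let $y_0$ be the maximum of $y$ and the base values of the arms other than $k$.

*Case 1: $t=0$ or $v_t\le y_0$.* Either $M_k^t\le y$ surely, or $M_k^t=y_0>y$ and $J_k^t$ is a fixed arm $j$. In the first situation, $d_t=0$. In the second, $j\in S^t$ and $k\notin S^t$ imply $j\in R^t$. Thus $d_t\le r_t$.

*Case 2: $v_t$ belongs to arm $k$.* The search is unaffected until it inspects $k$. Hence $d_t=d_{t-1}$, $\sigma_t=\sigma_{t-1}$ and $R^t=R^{t-1}$.

*Case 3: $v_t>y_0$ belongs to an arm $i\ne k$.* Let $S^+$ be the list that would result if coin $t$ succeeded. On success, $J_k^t=i$ and $M_k^t>y$. Consequently
$$d_t=(1-\alpha_t)d_{t-1}+\alpha_t\,\mathbb P\{i\in S^+,\ k\notin S^+\},$$
$$\sigma_t(R)=(1-\alpha_t)\sigma_{t-1}(R)+\alpha_t\mathbf 1\{i\in R\}.$$

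Let $A$ be the event that the search on $\omega^{t-1}$ inspects $i$ without having inspected $k$ earlier. The runs $S^{t-1}$ and $S^+$ agree up to and including the choice of $i$. Therefore
$$A\subseteq\{i\in R^t\},\qquad A\cap\{k\notin S^+\}=\{i\in S^+,\ k\notin S^+\}.$$

If the coin fails, or $A$ fails, then $R^t=R^{t-1}$. If the coin succeeds and $k\notin S^+$, then $R^t\supseteq R^{t-1}$. The remaining event has probability $\alpha_t\,\mathbb P\{A,\ k\in S^+\}$. Since $\sigma_{t-1}$ is monotone and takes values in $[0,1]$,
$$\mathbb E\,\sigma_{t-1}(R^t)\ge r_{t-1}-\alpha_t\,\mathbb P\{A,\ k\in S^+\}.$$
Using the induction hypothesis, we obtain
$$\begin{aligned}
r_t&\ge(1-\alpha_t)r_{t-1}-\alpha_t\,\mathbb P\{A,\ k\in S^+\}+\alpha_t\,\mathbb P\{A\}\\
&=(1-\alpha_t)r_{t-1}+\alpha_t\,\mathbb P\{i\in S^+,\ k\notin S^+\}\ \ge\ d_t .
\end{aligned}$$

*Step C: Pass to general distributions.* Approximate the $\rho_i$ pointwise by finite-valued functions of themselves, with pairwise disjoint supports. Leave the data and the search unchanged. There are finitely many linear orders, so along a subsequence the distributions of the resulting orders converge.

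Suppose that $y$ is not an atom of any $\rho_i$. Because the $\rho_i$ are distinct, the indicators of $\{M_k>y,\ J_k=j\}$ converge almost surely. The inequality therefore holds for the limiting order, simultaneously for all $k$ and all such $y$.

Every open or closed upper half-line is a monotone limit of these half-lines $(y,\infty)$, as is $\mathbb R$ itself. Finally, write $G=\int_0^\infty\mathbf 1\{G>s\}\,ds$ and integrate. ∎

### A.3 Proof of Lemma 6

Write $R=1+\sqrt2$, and relabel the arms so that the order is $1<\dots<K$. Set $e(k,j)=1$ for $j<k$, $e(k,j)=1-R$ for $j>k$, and $e(k,k)=0$. We must show that $\sum_{k,j}w_kP_{kj}e(k,j)\le0$. Define
$$a_k=\sum_{j<k}p_j,\qquad \gamma(x)=\max\Big\{\frac{Rx}{1+x},\,(R-1)x\Big\},\qquad z_k=Ra_k+\gamma(p_k),$$
and $T_{kj}=e(k,j)+z_j-z_k$. Since $wP=w$, it suffices to prove $\sum_jP_{kj}T_{kj}\le0$ for every $k$.

*The mean of $z$.* For $x\in[0,1]$, we claim that $\gamma(x)-Rx/2\le R/2-1$. This is immediate for the second term in the maximum. For the first term, it follows from
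$$\frac{x(1-x)}{1+x}=3-(1+x)-\frac2{1+x}\le3-2\sqrt2=\frac{R-2}{R}.$$
Since $\sum_jp_ja_j=(1-\sum_jp_j^2)/2$, we get
$$\bar z:=\sum_jp_jz_j=\frac R2+\sum_jp_j\Big(\gamma(p_j)-\frac{Rp_j}2\Big)\le R-1 .$$

*The row inequality.* Direct expansion gives
$$\sum_jp_jT_{kj}=\bar z-(R-1)+(R-1)p_k-\gamma(p_k)\le(R-1)p_k-\gamma(p_k).$$
Because $\gamma(x)\le Rx$, we have $z_j\le R(a_j+p_j)\le R$. For $j<k$ this gives $z_j\le Ra_k$, so $T_{kj}\le1-\gamma(p_k)$. For $j>k$ it gives $T_{kj}\le1-z_k\le1-\gamma(p_k)$.

For $j\ne k$, the differences $P_{kj}-p_j$ are nonnegative and sum to at most $p_k$. Also $T_{kk}=0$. Therefore
$$\begin{aligned}
\sum_jP_{kj}T_{kj}&\le(R-1)p_k-\gamma(p_k)+p_k\big(1-\gamma(p_k)\big)^+\\
&=\max\big\{(R-1)p_k-\gamma(p_k),\ Rp_k-(1+p_k)\gamma(p_k)\big\}\le0,
\end{aligned}$$
by the definition of $\gamma$. ∎
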